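\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{The sharp size of the equivalence constant between the logarithmic alternative model and $l_0$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhou, Wang and Ren proved that the minimizers of $\sum_i\log(1+|x_i|^q/p)$ subject to $Ax=b$ are sparsest solutions once $p$ is below a constant $p^*(A,b,q)$, and left its size open. We determine it in two settings. For integer data bounded by $H$ whose sparsest solutions have $k\ge3$ nonzero entries, the worst value of $p^*$ is of exact order $H^{-q(3k(k+1)/2-1)}$ as $H\to\infty$. For fixed $H$ and $k\to\infty$ it is $k^{-(3/4+o(1))qk^2}$. One explicit bound, independent of the dimensions of $A$, attains both rates. For an $m\times n$ Gaussian matrix with $n/m\to\infty$ and a signal with $k\ge2$ nonzero entries of order one, we prove $p^*=(n/m)^{-(1+o(1))qL}$, where $L=L(m,k)$ is given explicitly by harmonic sums. This holds from $m=k+1$, where $L=k$, up to within a $\log\log$ factor of the number of measurements needed by $l_1$-minimization.
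\end{abstract}
\textbf{keywords:} sparse recovery, logarithmic penalty, equivalence constant, Gaussian matrix

\section{Introduction}
Given $A\in\mathbb{R}^{m\times n}$ and a nonzero vector $b$ in its range, sparse recovery asks for a solution of the $l_0$-minimization problem
\begin{equation}\label{l0}
\min_{x\in\mathbb{R}^n}\|x\|_0\quad s.t.\ Ax=b,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. This problem is NP-hard \cite{FR}, and the count is usually replaced by a continuous function. A common choice \cite{CWB,WZWR} is the logarithmic model
\begin{equation}\label{lh}
\min_{x\in\mathbb{R}^n}\|x\|_h=\sum_{i=1}^nh(x_i)\quad s.t.\ Ax=b,\qquad h(t)=h_{p,q}(t)=\log\Big(1+\frac{|t|^q}{p}\Big),
\end{equation}
with $p>0$ and $0<q\le1$. Its \emph{equivalence constant} is
\[
p^*=p^*(A,b,q)=\sup\{p_0\ge0:\ \text{for all }0<p<p_0,\text{ every solution of (\ref{lh}) solves (\ref{l0})}\}.
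\]
Theorem 1 of Wang, Zhou, Wang and Ren \cite{WZWR} states that $p^*>0$. It gives no value of $p$ that is safe to use, and the conclusion of \cite{WZWR} asks for an expression for $p^*$. That question is the subject of this paper.

\subsection{Alternative models and their equivalence constants}
The existence of such constants for separable concave functions on polyhedra goes back to Bradley, Mangasarian and Rosen \cite{BMR} and to Rinaldi, Schoen and Sciandrone \cite{RSS}. For $l_p$-minimization see \cite{FM,PYL}, and \cite{WYP} for an explicit estimate.

Several sufficient conditions apply to the logarithm. Shen, Fang and Li \cite{SFL} proved exact recovery for $q=1$ and a suitable $p$ when the restricted isometry constant of order $3k$ is below $1$. This requires $m\ge3k$. Woodworth and Chartrand \cite[Theorem III.9]{WC} assume that $2k\le m$ and that any $m$ columns are independent. They obtain recovery when $kh(2\beta)<(m+1-k)h(\alpha)$, where $\alpha$ and $\beta$ are the extreme moduli of the nonzero entries of all $m$-sparse solutions.

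For Gaussian matrices, Pan, Hou and Zhang \cite[(20)]{PHZ} treat noisy regularized least squares with $24k+8$ measurements. Their sufficient value of the parameter is about $(Cn\log n/k)^{-2k}$, with an exponent that grows with $k$. Morita, Ricci-Tersenghi and Ohzeki \cite{MRO} study $q=1$ and proportional dimensions by the replica method, which suggests that recovery extends down to $m\approx k$ as $p\to0$. We know of no earlier matching upper and lower bounds for $p^*$ in either setting below.

\subsection{The main contribution of this paper}
i. For integer data with entries at most $H$ in modulus and minimal sparsity $k\ge2$, we prove
\[
p^*\ge\Big((k+1)^{k+1}\big(H\sqrt{k+1}\big)^{E_k}\Big)^{-q},\qquad E_k=\frac{3k(k+1)}2-1
\]
(Theorem \ref{thm1}). No uniqueness, general position or isometry assumption is made.

ii. This bound is sharp in two ways (Theorem \ref{thm2}). The power of $H$ is exact for every $k\ge3$. For fixed $H$, even $H=1$, the logarithm of the bound is asymptotically exact as $k\to\infty$.

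iii. For Gaussian matrices we give nonasymptotic upper and lower bounds on $\log(1/p^*)$ with the same leading term $qL\log(n/m)$ (Theorem \ref{thm3}). If $m\to\infty$ and $k/m\to\rho\in(0,1)$, then $L$ tends to the positive root of $(1-e^{-L})/L=1-\rho$. So the exponent stays bounded, however close $\rho$ is to $1$.

Section 2 treats the worst case. It also contains an elementary explicit bound for arbitrary real data, which implies $p^*>0$. Section 3 treats Gaussian matrices.

\subsection{Some symbols}
As in \cite{WZWR}, $\mu(x)_1\ge\mu(x)_2\ge\cdots$ are the moduli of the entries of $x$. We put $t_j(x)=\sum_{i>j}\mu(x)_i$. The columns of $A$ are $A_i$, and $A_S$ is the submatrix with columns in $S$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. A solution of $Ax=b$ is \emph{basic} if the columns in its support are independent. We write $s_+=\max(s,0)$ and $\log_+s=(\log s)_+$. The letter $C$ denotes absolute constants that may change from line to line.

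The following properties of $h$ on $[0,\infty)$ are used throughout.
\begin{itemize}
\item[(H1)] $h$ is increasing and strictly concave with $h(0)=0$. Hence it is subadditive, and $h(\theta t)\ge\theta h(t)$ for $0\le\theta\le1$.
\item[(H2)] $h(ct)\le h(t)+q\log c$ for $c\ge1$.
\item[(H3)] $h(t)>\log(t^q/p)$, and $h(t)\le\log(2t^q/p)$ if $t^q\ge p$.
\item[(H4)] $u\mapsto h(e^u)$ is convex.
\end{itemize}

\section{The equivalence constant of the logarithmic alternative model in the worst case}
We begin with two lemmas. The first is well known; see \cite[Lemma 1]{WZWR}.

\begin{lemma}\label{basic}
Problems (\ref{l0}) and (\ref{lh}) have solutions, and all of them are basic.
\end{lemma}
\begin{proof}
Existence is clear, since $\|\cdot\|_h$ is continuous and coercive. Suppose a nonzero $v\in\ker A$ is supported in the support of a solution $x$ of $Ax=b$. Then some $x+sv$ is sparser than $x$. Also $s\mapsto\|x+sv\|_h$ is strictly concave near $0$, so it has no minimum at $0$.
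\end{proof}

\begin{lemma}\label{compare}
Let $x$ have exactly $k$ nonzero entries $x_{i_1},\dots,x_{i_k}$, listed in any order.

(a) Let $y$ be any vector. Let $\delta_0,\dots,\delta_k$ and $\xi_1,\dots,\xi_k$ be positive numbers with $(k+1)\delta_j\le t_j(y)$ and $\xi_j\ge\max(|x_{i_j}|,\delta_{j-1})$. If $p\le\big(\prod\delta_j/\prod\xi_j\big)^q$, then $\|y\|_h>\|x\|_h$.

(b) Suppose all $|x_{i_j}|\ge\xi>0$, and $y$ has $k+1$ nonzero entries with moduli at most $\eta_0,\dots,\eta_k$. If $2^{k+1}\big(\xi^{-k}\prod\eta_j\big)^q\le p\le\min_j\eta_j^q$, then $\|y\|_h<\|x\|_h$.
\end{lemma}
\begin{proof}
(a) For $0\le j\le k$, form the group of entries $\mu(y)_{j+1+l(k+1)}$, $l\ge0$. Each of them is at least the mean of the $k+1$ consecutive entries that start with it (padding with zeros). So the group has sum at least $t_j(y)/(k+1)\ge\delta_j$. The groups are disjoint, so $\|y\|_h\ge\sum_{j=0}^kh(\delta_j)$ by (H1). By (H2) and (H3),
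\[
\|x\|_h\le\sum_{j=1}^k\Big(h(\delta_{j-1})+q\log\frac{\xi_j}{\delta_{j-1}}\Big)\le\sum_{j=0}^{k-1}h(\delta_j)+\log\frac{\delta_k^q}p<\sum_{j=0}^kh(\delta_j).
\]
(b) By (H3), $\|y\|_h\le\sum_j\log(2\eta_j^q/p)\le k\log(\xi^q/p)<\|x\|_h$.
\end{proof}

This already gives an explicit form of the theorem of \cite{WZWR} for real data.

\begin{proposition}
Let $x$ solve (\ref{l0}), $k=\|x\|_0$ and $\alpha=\max_i\|A_i\|_2$. Let $d_j$ be the least positive distance from $b$ to the span of at most $j$ columns. Then
\[
p^*\ge\bigg(\frac{d_0d_1\cdots d_k}{((k+1)\alpha)^{k+1}\,\mu(x)_1\cdots\mu(x)_k}\bigg)^q .
\]
\end{proposition}
\begin{proof}
If $y$ is basic and $\|y\|_0>j$, then $b$ is not in the span of the columns carrying the $j$ largest entries of $y$. Hence $\alpha t_j(y)\ge d_j$. For $y=x$ this gives $k\alpha\,\mu(x)_{j+1}\ge d_j$ when $j<k$. Now apply Lemma \ref{compare}(a), with $\delta_j=d_j/((k+1)\alpha)$ and $\xi_j=\mu(x)_j$, to each basic $y$ with $\|y\|_0>k$, and use Lemma \ref{basic}.
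\end{proof}

For an integer $H\ge1$, let $p_{\min}(k,H,q)$ be the infimum of $p^*(A,b,q)$ over all systems, of any dimensions, such that $A$ and $b$ have integer entries in $[-H,H]$ and the optimal value of (\ref{l0}) is $k$. Recall that $E_k=3k(k+1)/2-1$.

\begin{theorem}\label{thm1}
For $k\ge2$, $H\ge1$ and $0<q\le1$,
\[
p_{\min}(k,H,q)\ge\Big((k+1)^{k+1}\big(H\sqrt{k+1}\big)^{E_k}\Big)^{-q}.
\]
\end{theorem}
\begin{proof}
Put $G=H\sqrt{k+1}$ and $\beta=\|b\|_\infty/H\le1$. By Hadamard's inequality, a minor of $A$ of order $r\le k+1$ has modulus at most $G^r$. Suppose $z$ is supported on $r\le k+1$ independent columns. Cramer's rule, applied to a nonsingular $r\times r$ integer submatrix, gives
\begin{equation}\label{cramer}
\|z\|_\infty\le G^r\|Az\|_\infty/H.
\end{equation}
In particular every sparsest solution has entries at most $G^k\beta\le G^k$ in modulus.

Let $y$ be a basic solution with $\|y\|_0>k$. Number the columns so that $|y_1|\ge|y_2|\ge\cdots$, and write $t_j=t_j(y)$. Clearly $t_0\ge\beta$. For $1\le j\le k$ the vectors $A_1,\dots,A_j,b$ are independent, so they have a nonzero integer minor of order $j+1$. Substituting $b=\sum y_iA_i$ in its last column gives
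\begin{equation}\label{tails}
1\le t_jG^{j+1}.
\end{equation}

We now choose the sparsest solution according to $y$. Take one, with support $K$. If $A_1$ lies in the span of $A_K$ and $1\notin K$, exchange $A_1$ for a column of $A_K$ without changing the span. The new $k$ columns again carry a sparsest solution. So in all cases there is a sparsest solution $x$, with support $K$, such that the columns indexed by $K\cup\{1\}$ are independent.

Let $z$ be obtained from $x$ by subtracting $y_1$ from the first coordinate. Then $\|Az\|_\infty=\|b-y_1A_1\|_\infty\le Ht_1$. By (\ref{cramer}), $|x_i|\le G^{k+1}t_1$ for $i\ne1$. With $\theta=\min(t_1,1/G)$ we conclude that
\[
|x_i|\le G^{k+1}\theta\qquad(i\ne1).
\]
As $k\ge2$, we can list $K$ so that $i_2\ne1$. By (\ref{tails}), Lemma \ref{compare}(a) applies with
\[
(k+1)(\delta_0,\dots,\delta_k)=(\beta,\theta,G^{-3},\dots,G^{-(k+1)}),\qquad
(\xi_1,\dots,\xi_k)=(G^k\beta,G^{k+1}\theta,G^k,\dots,G^k).
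\]
The factors $\beta$ and $\theta$ cancel in $\prod\delta_j/\prod\xi_j$. The power of $1/G$ that remains is
\[
\Big(\frac{(k+1)(k+2)}2-3\Big)+(k^2+1)=E_k.
\]
So $\|y\|_h>\|x\|_h$ for every $p$ up to the stated bound. Lemma \ref{basic} completes the proof.
\end{proof}

\begin{remark}
For $k=1$, the choice $2\delta_0=\beta$, $2\delta_1=G^{-2}$, $\xi_1=G\beta$ gives $p^*\ge(4G^3)^{-q}$. The bounds decrease with $k$, and $k\le m$. So for $m\ge2$ we may replace $k$ by $m$ in Theorem \ref{thm1}. This gives a safe value of $p$ that depends only on $m$, $H$ and $q$.
\end{remark}

\subsection{The sharpness of the bound}
Part (b) below uses a theorem of Alon and V\~u \cite{AV}: the largest modulus of an entry of the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$ is $r^{(1/2+o(1))r}$.

\begin{theorem}\label{thm2}
Fix $0<q\le1$.

(a) If $k\ge3$ and $(H-1)^q\ge4$, then $p_{\min}(k,H,q)\le4^{k+1}(H-1)^{-qE_k}$. Hence, for fixed $k$, $p_{\min}$ is of exact order $H^{-qE_k}$ as $H\to\infty$.

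(b) For fixed $H\ge1$ and $k\to\infty$, $\ p_{\min}(k,H,q)=k^{-(3/4+o(1))qk^2}$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem \ref{thm1}. We construct systems for the upper bounds.

(a) Put $M=H-1$. The unknowns are $x\in\mathbb{R}^k$ and $y\in\mathbb{R}^{k+1}$. Abbreviate
\[
z_1=x_1-x_k,\qquad z_i=x_i-x_1\ \ (1<i<k),\qquad z_k=x_k,
\]
and consider the system
\begin{gather*}
z_1+My_1+y_2=M,\qquad z_2-Mz_1+y_1+My_3=1,\qquad y_1+My_2=0,\\
y_j+My_{j+1}=0\ \ (3\le j\le k),\qquad z_{i+1}-Mz_i=0\ \ (2\le i<k).
\end{gather*}
Written in $x$ and $y$, it has integer data of modulus at most $H$. The last group of equations gives
\[
x_k=M^{k-2}z_2,\qquad x_1=z_1+M^{k-2}z_2,\qquad x_i=z_1+(M^{k-2}+M^{i-2})z_2\ \ (1<i<k).
\]
No two of these linear forms in $(z_1,z_2)$ are proportional. So $x\ne0$ implies $\|x\|_0\ge k-1$. Next, $y_1,y_2$ vanish together, and so do $y_3,\dots,y_{k+1}$. So $y\ne0$ implies $\|y\|_0\ge2$. A solution with $x\ne0$ and $y\ne0$ therefore has at least $k+1$ nonzero entries.

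There is exactly one solution with $y=0$. It has $z_1=M$ and $z_2=M^2+1$, so all $x_i\ge M^k$. There is exactly one solution with $x=0$, and it has
\[
y_1=\frac{M^2}{M^2-1},\qquad|y_2|=\frac M{M^2-1},\qquad|y_j|=\frac{M^{2-j}}{M^2-1}\ \ (3\le j\le k+1).
\]
Thus the first of these two is the unique sparsest solution.

Apply Lemma \ref{compare}(b) with $\xi=M^k$ and $(\eta_j)=2(1,M^{-1},M^{-3},M^{-4},\dots,M^{-(k+1)})$. Here $\xi^{-k}\prod\eta_j=2^{k+1}M^{-E_k}$. The value $p=4^{k+1}M^{-qE_k}$ is admissible, because $E_k\ge2(k+1)$ and $M^q\ge4$ give $p\le M^{-q(k+1)}$. At this $p$ the sparsest solution does not solve (\ref{lh}), so $p^*\le p$.

(b) It suffices to treat $H=1$. Let $k$ be large, $r=\lfloor k/\log k\rfloor$ and $s=\lfloor k/r\rfloor-3$. By \cite{AV} there are an invertible $0/1$ matrix $W$ of order $r$ and a coordinate vector $c$ with $\rho=\|W^{-1}c\|_\infty=r^{(1/2+o(1))r}$. To \emph{duplicate} an unknown $u$ means to add an unknown $u'$ and the equation $u'-u=0$.

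Consider the homogeneous system $Wz=tc$ in $(t,z)$. Delete the unknowns $z_i$ with $(W^{-1}c)_i=0$, and duplicate unknowns until there are $r+1$. Call the result a block. Its solutions are the multiples of one vector without zero entries. In that vector $t=1$ (the low end), and an entry of largest modulus (the high end) has modulus $\rho$.

Form a chain of $s$ blocks by identifying the high end of each with the low end of the next. The chain has $sr+1$ unknowns, and its solutions are again the multiples of one vector without zero entries. Call the first low end the bottom and the last high end the top. The top has the largest modulus, which is $\rho^s$ times that of the bottom. Each equation has at most $r+1$ nonzero coefficients, all equal to $\pm1$.

Take one chain with unknowns $y$, and duplicate its top until there are $k+1$ unknowns. Let $y^\circ$ be the solution with top equal to $1$. In the $i$th block from the top, $0\le i<s$, all entries have modulus at most $\rho^{-i}$. So the entries of $y^\circ$ have bounds $\eta_j\ge\rho^{-s}$ with $\prod\eta_j=\rho^{-rs(s-1)/2}$.

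Take a second chain with unknowns $z$, and add the equation $z_{\rm bottom}+y_{\rm top}=1$. Change variables to $x_{\rm top}=z_{\rm top}$ and $x_i=z_i+2z_{\rm top}$ for all other $i$. Only the coefficients of $x_{\rm top}$ can now leave $\{0,\pm1\}$, and they are integers of modulus at most $2r+2$. Add $k-sr-1\ge2r+2$ duplicates of $x_{\rm top}$ and spread these coefficients over them. All data now lie in $\{0,\pm1\}$.

The solutions of the whole system are $(\tau x^\circ,(1-\tau)y^\circ)$, $\tau\in\mathbb{R}$, where $x^\circ$ has $k$ entries, all of modulus at least $\rho^s$. So $(x^\circ,0)$ is the unique sparsest solution. We have $s\to\infty$, $rs\sim k$ and $s\log\rho\sim\frac12k\log k$. Therefore
\[
p=2^{k+1}\rho^{-q(sk+rs(s-1)/2)}=k^{-(3/4+o(1))qk^2}.
\]
For large $k$ this is at most $\rho^{-qs}$, and Lemma \ref{compare}(b) gives $p^*\le p$.
\end{proof}

\section{The equivalence constant for Gaussian measurement matrices}
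In this section $1\le k<m<n$, and $A$ has independent $N(0,1)$ entries. The signal $x$ is fixed and has support $K$ of size $k$, and $b=Ax$. Since $p^*(A,cb,q)=c^qp^*(A,b,q)$ for $c>0$, we assume $|x_i|\ge1$ on $K$. Put
\[
g=m-k,\qquad D=\|x\|_2/\sqrt k\ge1,\qquad\lambda=\max\{\lambda_0,\log(n/m)\},
\]
where $\lambda_0$ is a sufficiently large absolute constant. Almost surely $x$ is the unique sparsest solution. Indeed, $A_K$ is injective, and $b$ is not in the span of any other set of $k$ columns.

The exponent of $p^*$ is built from the numbers
\begin{equation}\label{defL}
\gamma_j=\sum_{l=m-j+1}^{m-1}\frac1l,\qquad P_j=\gamma_1+\dots+\gamma_j,\qquad L=L(m,k)=\min_{k<j\le m}\frac{P_j}{j-k},
\end{equation}
where $\gamma_1=P_0=0$. Let $N$ be an index attaining the minimum, and put $\Phi(s)=\sum_{j=1}^m(s-\gamma_j)_+-ks$.

\begin{lemma}\label{numbers}
(i) $P_j+(m-j)\gamma_{j+1}=j$ for $0\le j<m$. In particular $P_m=m-1$.

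(ii) $k/(2g)\le L\le8k/g$ and $N-k\ge Ng/(16m)$.

(iii) $\Phi(L)=0$. If $k\ge2$ and $0\le\Delta\le L/2$, then $\Phi(L-\Delta)\le-\Delta kg/(100m)$.
\end{lemma}
\begin{proof}
(i) This follows by induction from $(m-j)(\gamma_{j+1}-\gamma_j)=1$.

(ii) Since $\gamma_j\ge(j-1)/m$, we have $P_N\ge N(N-1)/(2m)\ge Nk/(2m)$. Hence
\begin{equation}\label{Llow}
L\ge\frac k{2m}\cdot\frac N{N-k}\ge\frac k{2g}.
\end{equation}
If $k\ge m/4$, then $L\le P_m/g\le4k/g$. Otherwise $\gamma_{2k}\le4k/m$, and $L\le P_{2k}/k\le8k/m$. So $L\le8k/g$, and (\ref{Llow}) gives $N/(N-k)\le16m/g$.

(iii) We have $\Phi(s)=\max_{0\le j\le m}((j-k)s-P_j)$. So $\Phi$ is convex and $\Phi(L)=0$. Let $s_1=k/(4m)\le L/2$. From $\gamma_j\ge(j-1)/m$ and $k\ge2$,
\[
\Phi(s_1)\le s_1+\frac{ms_1^2}2-ks_1\le-\frac{3k^2}{32m}.
\]
By convexity and (ii), $\Phi(L-\Delta)\le(\Delta/L)\Phi(s_1)\le-3\Delta kg/(256m)$.
\end{proof}

\subsection{The size of competing solutions}
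For a solution $y\ne x$ of $Ay=b$, define
\[
v=y-x,\qquad\sigma=\|v\|_2/\sqrt m,\qquad S=\{i\in K:|y_i|\le|v_i|\},\qquad w=v+x_S.
\]
Then $|w_i|=\min(|y_i|,|v_i|)$ for all $i$, and $\|x_S\|_2\le2\|v\|_2$. The next lemma limits how fast the entries of $w$ can decay. It uses the usual covering argument for Gaussian matrices, weighted so that it holds at all scales at once.

\begin{lemma}\label{profile}
There is $\zeta=C\log\lambda$ such that, with probability at least $1-\lambda^{-m}$, every solution $y\ne x$ with $\|y\|_0\le m$ satisfies
\[
\prod_{i=1}^j\mu(w)_i\ge\sigma^j\exp(-\lambda P_j-j\zeta)\qquad(1\le j\le m).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: two events.} An $m\times r$ Gaussian matrix has norm above $\sqrt m+\sqrt r+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem 9.26]{FR}. Take $s^2=8m\lambda$ and a union bound over at most $e^{2m(\lambda+1)}$ column sets. With probability at least $1-e^{-m\lambda}$,
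\begin{equation}\label{upperA}
\|Au\|_2\le5\sqrt{m\lambda}\,\|u\|_2\quad\text{whenever }\|u\|_0\le2m.
\end{equation}

Next consider all quadruples $(T,\ell,\ell',z)$ with $T\subseteq K$, integers $\ell,\ell'\ge0$, and $z\in\mathbb{Z}^n$ with $\|z\|_0\le m$. Put $\varepsilon=1/\lambda$. To each quadruple attach the vector $u=z-2^\ell x_T/\|x_T\|_2$, with $u=z$ if $T=\emptyset$, and the weight
\[
\omega=2^{-\varepsilon(\ell+\ell')}e^{-\lambda\|z\|_0}\prod_{z_i\ne0}\psi(|z_i|),\qquad\psi(r)=\frac1r\exp\Big(-\varepsilon\Big|\log\frac r{2^{\ell'}}\Big|\Big).
\]
The function $\psi$ is decreasing, so $2\sum_{r\ge1}\psi(r)\le2(1+2/\varepsilon)\le5\lambda$. Also $\sum_\ell2^{-\varepsilon\ell}\le2\lambda$ and $\binom nje^{-\lambda j}\le m^j/j!$. So the weights sum to at most $2^k(2\lambda)^2(5e\lambda)^m\le\lambda^{4m}$.

For fixed $u$ and $\eta>0$, the Chernoff bound for $\chi_m^2$ gives $\mathbb{P}(\|Au\|_2<\eta\sqrt m\|u\|_2)\le(\sqrt e\,\eta)^m$. Hence, with probability at least $1-\frac12\lambda^{-m}$,
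\begin{equation}\label{lowerA}
\|Au\|_2\ge\omega^{1/m}\lambda^{-6}\sqrt m\,\|u\|_2\quad\text{for all quadruples.}
\end{equation}
From now on assume (\ref{upperA}) and (\ref{lowerA}).

\emph{Step 2: one inequality for each scale.} Fix $y$, and note that $\|w\|_0\le m$. Let $\tau>0$ be such that the number $j$ of indices with $|w_i|>\tau$ is less than $m$. Put $a=\log(\sigma/\tau)$ and $a_i=\log(\sigma/\mu(w)_i)$. We claim that
\begin{equation}\label{scale}
B:=a_1+\dots+a_j+(m-j)a\le\lambda j+m\zeta.
\end{equation}
If $\sigma\le8\tau$, then $B\le ma\le m\log8$. So let $\sigma>8\tau$.

If $\|x_S\|_2>\tau$, take $T=S$ and choose $\ell\ge0$ with $t=2^{-\ell}\|x_S\|_2\in(\tau,2\tau]$. Otherwise take $T=\emptyset$, $\ell=0$ and $t=2\tau$. Choose $\ell'$ with $\sigma/(2t)<2^{\ell'}\le\sigma/t$. Let $z$ be $w/t$ with each entry rounded toward zero, so that $\|z\|_0\le j$.

The vector $v/t-u$ is $2m$-sparse and has norm at most $\sqrt m+1\le2\sqrt m$. Since $Av=0$, (\ref{upperA}) gives $\|Au\|_2\le10m\sqrt\lambda$. Since $\sigma>4t$, we also have $\|u\|_2\ge\sqrt m\,\sigma/(2t)\ge\sqrt m\,e^a/4$. By (\ref{lowerA}),
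\begin{equation}\label{ma}
ma\le\log(1/\omega)+Cm\log\lambda.
\end{equation}
We now bound the weight. First, $\ell'\log2\le a$ and $\ell\log2\le a+\log(2\sqrt m)\le a+m$. Second, let $r$ be the modulus of a nonzero entry of $z$, coming from $\mu(w)_i$ with $i\le j$. Then $\mu(w)_i/(2t)\le r\le\mu(w)_i/t$. So $\log r\le a-a_i$ and $|\log(r/2^{\ell'})|\le|a_i|+\log2$. As $a-a_i>0$ for all $i\le j$,
\[
\log(1/\omega)\le\lambda j+\sum_{i\le j}(a-a_i)+\varepsilon\Big(2a+\sum_{i\le j}|a_i|+2m\Big).
\]
The first sum equals $ma-B$. Since $\log_+s\le s^2/2$ and $\|w\|_2^2\le m\sigma^2$, we have $\sum_{i\le j}(-a_i)_+\le m/2$. With $a>0$ and $j<m$ this gives $a+\sum_{i\le j}|a_i|\le B+m$. So (\ref{ma}) yields
\[
B\le\lambda j+2B/\lambda+Cm\log\lambda.
\]
Therefore $B\le(1+4/\lambda)(\lambda j+Cm\log\lambda)$, which proves (\ref{scale}).

\emph{Step 3: combining the scales.} If $\mu(w)_m=0$, then letting $\tau\to0$ contradicts (\ref{scale}). So $a_1,\dots,a_m$ are finite. For $0\le j<m$ take $\tau=\mu(w)_{j+1}$, which at most $j$ entries exceed. With $\Sigma_j=\sum_{i\le j}(a_i-\zeta)$, inequality (\ref{scale}) gives $\Sigma_j+(m-j)(\Sigma_{j+1}-\Sigma_j)\le\lambda j$. That is,
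\[
\Sigma_{j+1}\le\Big(1-\frac1{m-j}\Big)\Sigma_j+\frac{\lambda j}{m-j}.
\]
By Lemma \ref{numbers}(i), the numbers $\lambda P_j$ satisfy this recursion with equality. Induction gives $\Sigma_j\le\lambda P_j$, as required.
\end{proof}

\subsection{A greedy construction of a competing solution}
The decay allowed by Lemma \ref{profile} does occur. We produce it by a variant of the orthogonal least squares algorithm \cite{CBL}, and analyse the coefficients through the classical Bartlett decomposition of a Gaussian matrix. Put
\[
\lambda_1=\lambda-3\log\lambda,\qquad\lambda_2=\lambda_1-1,\qquad\beta=\lambda^4D,\qquad\beta_j=\beta e^{-\lambda_2\gamma_j}.
\]

\begin{lemma}\label{greedy}
Suppose $\log(n/m)\ge\lambda_0$, and fix positive numbers $\nu_1,\dots,\nu_m$. With probability at least $1-5/\lambda$, the vector $b$ is a combination of $m$ columns outside $K$ with coefficients $y_1,\dots,y_m$ such that
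\[
\sum_{j=1}^m\nu_j(y_j/\beta_j)^2\le\sum_{j=1}^m\nu_j.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: selection.} The columns outside $K$ are independent of $b$. Extend them to an infinite sequence of independent Gaussian vectors, which we examine in order, each only once. We select one vector at each stage $d=m,m-1,\dots,1$.

At stage $d$, let $V_d$ be the orthogonal complement of the vectors already selected, so $\dim V_d=d$. Let $b^{(d)}$ be the projection of $b$ on $V_d$. For a new vector, let $\theta$ be the angle between its projection on $V_d$ and $b^{(d)}$. If $d\ge2$, select the first vector with
\[
X:=(d-1)\log(1/\sin\theta)\in[\lambda_1,\lambda_1+1].
\]
If $d=1$, select the next vector.

With $\alpha=(d-1)/2$, the variable $\sin^2\theta$ has the law ${\rm Beta}(\alpha,1/2)$. So $X$ has density
\[
\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}\cdot\frac{e^{-X}}{\sqrt{1-e^{-X/\alpha}}}\ge\frac{e^{-X}}{\sqrt{2\pi X}}.
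\]
Here we used $\Gamma(\alpha+1)/\Gamma(\alpha+1/2)\le\sqrt{\alpha+1/2}\le\sqrt{2\alpha}$, which follows from log-convexity. Each trial thus succeeds with probability at least $\lambda^2e^{-\lambda}$. The expected number of trials is at most $me^\lambda/\lambda^2=n/\lambda^2$. Since $n-k\ge n/2$, only columns of $A$ are used, with probability at least $1-2/\lambda^2$.

Let $o_d$ be the normalized projection on $V_d$ of the vector selected at stage $d$. Put $c_d=\langle b,o_d\rangle$ and $f_d=\gamma_{m-d+1}=\sum_{l=d}^{m-1}1/l$. From $\|b^{(d-1)}\|_2=\|b^{(d)}\|_2\sin\theta$ we get $\|b^{(d)}\|_2\le\|b\|_2e^{-\lambda_1f_d}$. For $d\ge2$ we have $\cos^2\theta\le2X/(d-1)\le4\lambda/d$. Hence, for all $d\ge1$,
\begin{equation}\label{cd}
c_d^2\le\frac{4\lambda}d\|b\|_2^2\,e^{-2\lambda_1f_d}.
\end{equation}

\emph{Step 2: coefficients.} Write the vector selected at stage $d$ as $\sum_{i\ge d}R_{id}o_i$. A Gaussian vector splits into three independent parts: its component orthogonal to $V_d$, the length of its projection on $V_d$, and the direction of that projection. The selection depends only on $b$ and on the directions. Given these, the $c_d$ are fixed and the $R_{id}$ are independent, with $R_{dd}\sim\chi_d$ and $R_{id}\sim N(0,1)$ for $i>d$.

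The coefficients $Y_d$ of $b$ in the selected vectors satisfy
\[
R_{dd}Y_d=c_d-\sum_{i<d}R_{di}Y_i.
\]
With probability at least $1-3/\lambda$ we have $\|b\|_2^2\le\lambda m^2D^2$ and $R_{11},R_{22}\ge1/\lambda$. Work on this event, and let $\E$ denote expectation given $b$, the directions, $R_{11}$ and $R_{22}$. Put $U_d=\sum_{i\le d}\E Y_i^2$. Row $d$ of $R$ is independent of $Y_1,\dots,Y_{d-1}$, so
\[
\E Y_d^2=\kappa_d(c_d^2+U_{d-1}),\qquad\kappa_1,\kappa_2\le\lambda^2,\qquad\kappa_d=\E R_{dd}^{-2}=\frac1{d-2}\quad(d\ge3).
\]
Thus $U_2\le2\lambda^4(c_1^2+c_2^2)$, and for $d\ge3$,
\[
\frac{U_d}{d-1}=\frac{U_{d-1}}{d-2}+\frac{c_d^2}{(d-1)(d-2)}.
\]
Summing this identity gives, for every $d$,
\[
\E Y_d^2\le C\lambda^4\Big(\frac{c_d^2}d+\sum_{i\le d}\frac{c_i^2}{i^2}\Big).
\]
For $i\le d$ we have $f_i-f_d\ge\log(d/i)$. Since $2\lambda_1\ge3$, (\ref{cd}) gives $c_i^2/i^2\le4\lambda\|b\|_2^2e^{-2\lambda_1f_d}/d^3$. Using also $m/d\le e^{f_d}$, we obtain
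\[
\E Y_d^2\le C\lambda^5\|b\|_2^2\,d^{-2}e^{-2\lambda_1f_d}\le C\lambda^6D^2e^{-2\lambda_2f_d}\le\beta_{m-d+1}^2/\lambda.
\]
Put $y_j=Y_{m-j+1}$. By Markov's inequality the stated bound fails with conditional probability at most $1/\lambda$.
\end{proof}

\subsection{The recovery condition and its sharpness}

\begin{theorem}\label{thm3}
There is an absolute constant $C$ such that the following hold for every $0<q\le1$, with $p^*=p^*(A,Ax,q)$ and $L$ given by (\ref{defL}).

(a) With probability at least $1-\lambda^{-m}$,
\[
\log\frac1{p^*}\le qL\lambda+\frac{Cm}{m-k}\Big(1+q\log\frac{\lambda m}k\Big).
\]
(b) If $k\ge2$ and $\log(n/m)\ge\lambda_0$, then with probability at least $1-5/\lambda$,
\[
\log_+\frac1{p^*}\ge qL\lambda-\frac{Cm}{m-k}\big(1+q\log(\lambda D)\big).
\]
\end{theorem}
\begin{proof}
(a) Define
\[
s_0=\lambda L+\frac{N\zeta+\frac k2\log\frac mk}{N-k},\qquad
Q=\Big(\frac{16m}g\sqrt{\frac mk}\,(2+s_0)\Big)^2,\qquad
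p_0=\Big(\frac{e^{-s_0}}Q\Big)^qe^{-32m/g}.
\]
By Lemma \ref{numbers}(ii), both $s_0-\lambda L$ and $\log Q$ are at most $C(m/g)\log(\lambda m/k)$. So it suffices to prove $p^*\ge p_0$ on the event of Lemma \ref{profile}. Let $p\le p_0$, and let $y\ne x$ be a basic solution. By Lemma \ref{basic} we need only show $\|y\|_h>\|x\|_h$.

Put $\sigma_1=\sigma e^{-s_0}$ and $\sigma_2=\sigma\sqrt{m/k}$. The moduli of any $k$ entries of $v$, or of $w$, have mean at most $\sigma_2$. Since $P_N=(N-k)L$, Lemma \ref{profile} with $j=N$ reads
\begin{equation}\label{product}
\prod_{i=1}^N\mu(w)_i\ge\sigma_1^{N-k}\sigma_2^k.
\end{equation}

\emph{Case 1: $\sigma\ge1/Q$.} For $i\in K$ we have $\max(|y_i|,|v_i|)\ge|x_i|/2$. By (H2),
\[
h(y_i)+h(v_i)-h(w_i)=h(\max(|y_i|,|v_i|))\ge h(x_i)-\log2.
\]
Outside $K$ we have $y_i=w_i$. Hence $\|y\|_h-\|x\|_h\ge\|w\|_h-\|v_K\|_h-k\log2$.

In this case $\sigma_2^q/p\ge\sigma_1^q/p\ge e^{32m/g}$. Concavity and (H3) give $\|v_K\|_h\le k\log(2\sigma_2^q/p)$. By (\ref{product}) and (H3), $\|w\|_h\ge(N-k)\log(\sigma_1^q/p)+k\log(\sigma_2^q/p)$. With Lemma \ref{numbers}(ii) we obtain
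\[
\|y\|_h-\|x\|_h\ge(N-k)\frac{32m}g-2k\log2\ge2N-2k\log2>0.
\]

\emph{Case 2: $\sigma<1/Q$.} Put $h_0=h(e^{-s_0}/Q)$, and note that $h_0\ge1$. Among the $N$ largest entries of $w$, choose $N-k$ that lie outside $K$. The moduli of the other $k$ have product at most $\sigma_2^k$. By (\ref{product}), the moduli of the chosen entries have geometric mean at least $\sigma_1$. By (H4) and (H1),
\[
\|y_{K^c}\|_h\ge(N-k)h(\sigma_1)\ge(N-k)Q\sigma h_0.
\]
For $i\in K$, (H1) and $|x_i|\ge1$ give $h(x_i)-h(y_i)\le|v_i|h(x_i)/|x_i|\le|v_i|h(1)$. By (H2), $h(1)\le(1+s_0+\log Q)h_0$. Therefore
\[
\|x\|_h-\|y_K\|_h\le\sqrt{km}\,(1+s_0+\log Q)\,\sigma h_0.
\]
Finally, $N-k\ge kg/(16m)$ gives
\[
(N-k)Q\ge\sqrt{km}\,(2+s_0)\sqrt Q>\sqrt{km}\,(1+s_0+\log Q),
\]
because $\sqrt Q$ exceeds both $1+s_0$ and $\log Q$. So again $\|y\|_h>\|x\|_h$.

(b) Put
\[
\Delta=\frac{100m}g\cdot\frac{40+q\log\beta}{q\lambda_2}.
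\]
If $\Delta>L/2$, then $qL\lambda\le4q\lambda_2\Delta$. The right side of (b) is then negative for large $C$, and there is nothing to prove.

Assume $\Delta\le L/2$. Since $L\le8k/g$, this implies $m/(q\lambda_2)\le k$. Put $s=L-\Delta$ and define $p$ by $\beta^q/p=e^{q\lambda_2s}$. Let
\[
u_j=\beta_j^q/p=e^{q\lambda_2(s-\gamma_j)},\qquad\nu_j=\min(1,u_j).
\]
Consecutive $\gamma_j$ differ by at least $1/m$. So at most $\min(m,1+mL)\le17k$ indices have $\gamma_j\le L$. The other indices contribute at most $\sum_{i\ge0}e^{-q\lambda_2i/m}\le1+k$ to $\sum\nu_j$. Hence $\sum\nu_j\le19k$.

For $u>0$ and $c\ge0$ we have $\log(1+uc^q)\le\log(1+u)+\min(1,u)c^2$ and $\log(1+u)\le\log_+u+\min(1,u)$. So the solution $y$ of Lemma \ref{greedy} satisfies
\[
\|y\|_h\le\sum_j\log_+u_j+2\sum_j\nu_j\le q\lambda_2(\Phi(s)+ks)+38k.
\]
On the other hand, $\|x\|_h>k\log(1/p)=kq\lambda_2s-kq\log\beta$. By Lemma \ref{numbers}(iii), $q\lambda_2\Phi(s)\le-k(40+q\log\beta)$. It follows that $\|y\|_h<\|x\|_h$.

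The unique sparsest solution thus fails to solve (\ref{lh}) at this $p$. Hence
\[
\log(1/p^*)\ge\log(1/p)=qL\lambda-qL(3\log\lambda+1)-q\lambda_2\Delta-q\log\beta.
\]
Since $L\le8m/g$, this proves (b).
\end{proof}

\begin{corollary}\label{cor}
Fix $0<q\le1$. Let $2\le k<m<n$ vary so that $n/m\to\infty$, $\log D=O(\log\lambda)$ and $m=o(k\lambda/\log\lambda)$. Then
\[
\frac{\log(1/p^*)}{qL(m,k)\log(n/m)}\to1\quad\text{in probability.}
\]
Moreover $L(k+1,k)=k$, and $L(m,k)=(m-1)/(m-k)$ whenever $(m-k)(1+\log m)\le m-1$. If $m\to\infty$ and $k/m\to\rho\in(0,1)$, then $L(m,k)$ tends to the unique positive root of
\[
\frac{1-e^{-L}}L=1-\rho.
\]
\end{corollary}
\begin{proof}
Both error terms in Theorem \ref{thm3} are $O((m/g)\log\lambda)$, while $L\lambda\ge k\lambda/(2g)$. This proves the limit.

For $m=k+1$ the only index in (\ref{defL}) is $j=m$, and $P_m=k$. Next let $s=(m-1)/g$, so that $L\le s$. If $s\ge1+\log m$, then $s\ge\gamma_m$ and $\Phi(s)=gs-P_m=0$. So $(j-k)s\le P_j$ for all $j$, and $L=s$.

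Finally, $\gamma_{\lceil um\rceil}\to-\log(1-u)$ for $0<u<1$. So $\Phi(s)/m\to s-1+e^{-s}-\rho s$, uniformly on bounded subsets of $[0,\infty)$. By Lemma \ref{numbers}, $\Phi(L)=0$ and $L$ stays in a compact subset of $(0,\infty)$. Every limit point of $L$ therefore solves the stated equation, whose left side is strictly decreasing.
\end{proof}

\begin{remark}
Some upper bound on $m$ is needed in Corollary \ref{cor}. For $m\ge Ck\log(en/k)$, $l_1$-minimization recovers all $k$-sparse vectors with high probability \cite{FR}. Then so does (\ref{lh}) for every $p$ \cite{GN}, and $p^*=\infty$. Also, Theorem \ref{thm3}(a) does not need $n/m\to\infty$. For any fixed ratios $n/m>1$ and $0<k/m<1$, it shows that a value of $p$ independent of the dimension suffices.
\end{remark}

\section{Conclusion}
The theorem of \cite{WZWR} asserts that $p^*$ is positive. We have given an explicit value for integer data and shown that it is sharp both for large entries and for large sparsity. For Gaussian matrices we have found the exact exponent of $p^*$, down to $k+1$ measurements. These results concern global minimizers and noiseless data, and they do not provide an algorithm for (\ref{lh}). Two regimes are not settled here. One is the exact Gaussian constant when $n/m$ stays bounded. The other is the leading constant of $\log(1/p_{\min})$ when $H$ grows like a fixed power of $k$.

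\end{document}
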